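# The Alternated Inertial Subgradient Extragradient Method for Equilibrium and Fixed Point Problems under Pinched Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir et al. studied an alternated inertial subgradient extragradient method for a pseudomonotone Lipschitz-type equilibrium problem and a quasi-nonexpansive fixed point problem in Hilbert space. We extend their theorem to geodesically complete Hadamard spaces with curvature in $[-b^2,-a^2]$, $a>0$, replacing the half-space by a suitable convex set when the curvature varies. Under the usual semicontinuity and demiclosedness assumptions, and with Mann parameters bounded away from $0$ and $1$, the whole sequence Δ-converges for every constant inertia $0\le\theta<(a/b)\theta^*$. The constant $\theta^*$ is explicit and depends only on the parameters of the method. Hilbert spaces and real hyperbolic spaces both admit the full range $0\le\theta<\theta^*$, and $\theta^*$ is optimal in the Euclidean and hyperbolic planes. In $\mathbb H^2\times\mathbb R$, every $\theta>0$ fails on some problem. Consequently, a simply connected symmetric space of nonpositive curvature admits a positive inertia valid for all problems exactly when it is Euclidean or has rank one.

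*Key words and phrases.* equilibrium problem; fixed point problem; alternated inertia; extragradient method; Hadamard space.

## 1. Introduction

This paper concerns the computation of an equilibrium that is also a fixed point of a given mapping. Such problems are posed both in linear spaces and in curved ones, such as hyperbolic spaces and the cone of positive definite matrices.

Let $\mathcal D$ be a nonempty closed convex subset of a Hadamard space $(\mathcal X,d)$, and let $\mathcal L:\mathcal X\times\mathcal X\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $x^*\in\mathcal D$ with
$$\mathcal L(x^*,y)\ge0\quad\text{for all }y\in\mathcal D. \tag{1.1}$$
Write $EP(\mathcal L,\mathcal D)$ for its solution set and $F(\mathcal T)$ for the fixed point set of $\mathcal T:\mathcal X\to\mathcal X$. We seek a point of
$$\Gamma=EP(\mathcal L,\mathcal D)\cap F(\mathcal T). \tag{1.2}$$

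In 2008, Tran et al. [19] analysed the extragradient method for (1.1). Hieu [9] later solved its second subproblem over a half-space, following Censor et al. [4]. A recent inertial version in Hilbert space is given in [12].

In 2015, Mu and Peng [16] proposed to extrapolate only at every second step. Iutzeler and Hendrickx [11] showed that an $\alpha$-averaged operator tolerates alternated inertia up to $(1-\alpha)/\alpha$. Shehu and Iyiola [18] applied the device to variational inequalities.

In 2026, Amir et al. [1] treated (1.2) in Hilbert space by the scheme
$$\begin{cases}t_n=u_n\ (n\text{ even}),\qquad t_n=u_n+\theta(u_n-u_{n-1})\ (n\text{ odd}),\\ v_n=\arg\min_{y\in\mathcal D}\{\delta_n\mathcal L(t_n,y)+\frac12\|t_n-y\|^2\},\\ z_n=\arg\min_{y\in\mathcal X_n}\{\delta_n\mathcal L(v_n,y)+\frac12\|t_n-y\|^2\},\\ u_{n+1}=(1-\tau_n)z_n+\tau_n\mathcal Tz_n.\end{cases} \tag{1.3}$$
Here $\mathcal X_n$ is a half-space, and $\delta_n$ follows an adaptive rule with parameter $\mu\in(0,1)$. Their Theorem 3.1 asserts weak convergence of $\{u_{2n}\}$ to the solution set when
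$$\tfrac{1-\mu}4<\theta<\tfrac{1-\mu}2,\qquad \mu<\Phi<1-2\theta,\qquad 0<\tau_n<\min\left\{\tfrac{1-\Phi-2\theta}{2\theta},\tfrac{1-\theta}{1+\theta}\right\}. \tag{1.4}$$

In curved spaces, Colao et al. [6] developed the theory of (1.1), and Iusem and Mohebbi [10] analysed an extragradient method without inertia. Inertial methods on Hadamard manifolds include the Mann iteration of [14], which imposes a summability condition on the inertial terms, and the proximal method of [7] for strongly quasiconvex bifunctions.

Constant inertia is delicate in these spaces. The Hilbert identity for an extrapolated point becomes an inequality in the wrong direction. The standard remedy, due to Zhang and Sra [20], costs a factor $bR\coth(bR)$, which grows with the distance $R$ to a solution. We know of no earlier result for (1.2) in curved spaces that allows constant inertia independent of this distance.

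Put
$$\kappa(\mu)=\frac{1+\sqrt{\mu(2-\mu)}}{1-\mu},\qquad \theta^*(\mu,\tau)=\Big(\kappa(\mu)+\frac{\tau}{1-\tau}\Big)^{-1},\qquad \tau=\sup_n\tau_n. \tag{1.5}$$
Our contributions, under Assumption 3.1 below, are as follows.

(a) For curvature in $[-b^2,-a^2]$ with $a>0$, the whole sequence Δ-converges from every starting point when $0\le\theta<(a/b)\theta^*$ (Theorem 3.1). In Hilbert spaces and real hyperbolic spaces of any dimension the range is $0\le\theta<\theta^*$, which strictly contains (1.4).

(b) In the Euclidean and hyperbolic planes, every $\theta>\theta^*$ fails on some problem (Theorem 3.2).

(c) The factor $a/b$ cannot be replaced by a positive absolute constant. No positive inertia works for all problems in $\mathbb H^2\times\mathbb R$, or on positive definite matrices of order at least two (Theorem 3.3 and Corollary 3.1).

In Hilbert space, the range in (a) comes from combining the idea of [11] with the composition rule for averaged operators of Ogura and Yamada [17]. The new ingredients are a hyperbolic descent inequality for the extragradient step and a hyperbolic composition rule that loses nothing in the constant. Both measure progress by $\log\cosh d$. Hyperbolic functions of the distance were used earlier as proximal penalties in [13].

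Section 2 contains the geometric tools, Section 3 the algorithm and the theorems, and Section 4 the conclusion.

## 2. Preliminaries

Let $y$ lie on a geodesic segment $[x,x']$, put $\ell=d(x,y)$ and $m=d(y,x')$, and let $p\in\mathcal X$. For $c>0$ define
$$E_c=\sinh(cm)\cosh(c\,d(x,p))+\sinh(c\ell)\cosh(c\,d(x',p))-\sinh(c(\ell+m))\cosh(c\,d(y,p)),$$
and let
$$E_0=m\,d^2(x,p)+\ell\,d^2(x',p)-(\ell+m)\big(d^2(y,p)+\ell m\big).$$
A Hadamard space is a complete geodesic space in which $E_0\ge0$ always holds.

**Definition 2.1.** Let $0\le a\le b$. A Hadamard space has *curvature in $[-b^2,-a^2]$* if every geodesic segment extends to a line and, for all configurations as above,
$$E_b\le0\le E_a. \tag{2.1}$$

These are the usual triangle comparisons. They hold on Hadamard manifolds with sectional curvature in $[-b^2,-a^2]$ [3, 5]. They are equalities in Hilbert spaces ($a=b=0$) and in real hyperbolic spaces of any dimension ($a=b>0$).

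The inequality $E_b\le0$ excludes branching of geodesics. For $s\ge0$ we write $x\#_sy$ for the point at distance $s\,d(x,y)$ from $x$ on the ray from $x$ through $y$. In Hilbert space, $x\#_sy=x+s(y-x)$.

**Definition 2.2.** A bounded sequence $\{x_n\}$ *Δ-converges* to $x$ if, for every subsequence, $x$ minimizes $\limsup_kd(x_{n_k},\cdot)$.

This is weak convergence in Hilbert spaces and ordinary convergence in finite-dimensional Hadamard manifolds. We use the following standard facts.

**Lemma 2.1** ([2, Chapters 2 and 3]). *In a Hadamard space the following hold.*

1. *If $h$ is finite, convex and lower semicontinuous, and $C$ is nonempty, closed and convex, then $h+\frac12d^2(t,\cdot)$ has a unique minimizer $z$ on $C$. Moreover,*
$$2\big(h(y)-h(z)\big)\ge d^2(t,z)+d^2(z,y)-d^2(t,y)\qquad(y\in C).$$
2. *Bounded sequences have Δ-convergent subsequences, and closed convex sets contain the Δ-limits of their sequences.*
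3. *(Opial) A bounded sequence $\{x_n\}$ Δ-converges if $\lim_n d(x_n,q)$ exists for each of its Δ-cluster points $q$.*

Set $\varphi_c(r)=c^{-2}\log\cosh(cr)$ for $c>0$ and $\varphi_0(r)=r^2/2$. For $\ell,m\ge0$ put
$$G_c(\ell,m)=\varphi_c\Big(\frac{\ell+m}2\Big)-\varphi_c\Big(\frac{\ell-m}2\Big).$$
The function $g(r)=\frac12\varphi_c'(r/2)$ is odd and increasing, and it is concave on $[0,\infty)$. We have
$$\partial_1G_c=g(\ell+m)-g(\ell-m),\qquad \partial_2G_c=g(\ell+m)+g(\ell-m).$$
Hence $G_c$ is nondecreasing and concave in each variable, it vanishes on the axes, and $G_c(\ell,m)\le G_0(\ell,m)=\ell m/2$.

**Lemma 2.2.** *Let $\mathcal X$ have curvature in $[-b^2,-a^2]$, fix $p\in\mathcal X$, and put $V_c=\varphi_c(d(\cdot,p))$.*

1. *If $y\in[x,x']$ and $d(x',p)\le d(x,p)$, then $V_a(x)-V_a(y)\ge G_a(d(x,y),d(y,x'))$.*
2. *Suppose that $V_a(x)-V_a(y)\ge G_a(\ell,\rho\ell)$, where $\ell=d(x,y)$ and $\rho>0$. Then $d(x\#_{1+\omega\rho}y,\,p)\le d(x,p)$, where*
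$$\omega=\begin{cases}1,&\text{if }a=b,\\ a/b,&\text{if }0<a<b,\\ \tanh(bR)/(bR),&\text{if }0=a<b\text{ and }d(x,p)\le R,\ R>0.\end{cases} \tag{2.2}$$

*Proof.* For $c>0$ and $\ell+m>0$,
$$\frac{\sinh(c(\ell+m))}{\sinh(c\ell)+\sinh(cm)}=\exp\big(c^2G_c(\ell,m)\big).$$
Thus $E_a\ge0$ gives (1). In the same way, $E_b\le0$ gives, for $y\in[x,x']$ with $y\ne x$,
$$V_b(x)-V_b(y)\ge G_b(d(x,y),d(y,x'))\ \Longrightarrow\ d(x',p)\le d(x,p). \tag{2.3}$$
When $a=0$ or $b=0$, these statements follow directly from the formula for $E_0$.

For (2), assume $\ell>0$. Then $d(y,p)\le d(x,p)$, and in each case of (2.2) we have $\varphi_b'\ge\omega\varphi_a'$ on $[0,d(x,p)]$. Therefore
$$V_b(x)-V_b(y)\ge\omega G_a(\ell,\rho\ell).$$
By (2.3), it suffices to show $G_b(\ell,\omega\rho\ell)\le\omega G_a(\ell,\rho\ell)$. This is trivial if $a=b$, and it follows from $G_b\le G_0$ if $a=0$. If $0<a<b$, concavity in the first variable gives
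$$G_b(\ell,\omega\rho\ell)=b^{-2}G_1(b\ell,a\rho\ell)\le b^{-2}\tfrac ba\,G_1(a\ell,a\rho\ell)=\omega G_a(\ell,\rho\ell).\qquad\square$$

The next lemma is the composition rule. For $c=0$ it is the Cauchy–Schwarz inequality that underlies the rule of [17].

**Lemma 2.3.** *Let $c\ge0$, $\kappa_1\ge1$, $\kappa_2>0$ and $m_1,m_2\ge0$. Then*
$$G_c\Big(\kappa_1m_1+\kappa_2m_2,\ \frac{\kappa_1m_1+\kappa_2m_2}{\kappa_1+\kappa_2}\Big)\le G_c(\kappa_1m_1,m_1)+G_c(\kappa_2m_2,m_2).$$

*Proof.* Write $G=G_c$. By continuity, assume $m_1,m_2>0$. If $m_2>m_1$ and $\kappa_2>1$, interchange the indices. We may therefore assume that $m_2\le m_1$ or $\kappa_2\le1$.

For $k\in[0,\kappa_2]$ put $K=\kappa_1+k$, $\ell=\kappa_1m_1+km_2$ and $m=\ell/K$. With $k$ in place of $\kappa_2$, the two sides agree at $k=0$. Comparing derivatives in $k$, it suffices to prove
$$m_2\,\partial_1G(\ell,m)+\frac{m_2-m}K\,\partial_2G(\ell,m)\le m_2\,\partial_1G(km_2,m_2). \tag{2.4}$$

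*Case 1: $m_2\le m_1$.* Here $m\ge m_2$. Concavity gives $g(\ell-m)\ge\frac{K-1}{K+1}g(\ell+m)$, that is, $\partial_2G(\ell,m)\ge K\partial_1G(\ell,m)$. So the left side of (2.4) is at most
$$(2m_2-m)\,\partial_1G(\ell,m)\le\frac{m_2^2}m\,\partial_1G(\ell,m).$$
Now $\partial_1G(x,y)/(2y)$ is the mean of $g'$ over $[x-y,x+y]$, and $g'$ is even and nonincreasing on $[0,\infty)$. Its mean over $[km_2-m_2,km_2+m_2]$ is thus at least its mean over $[km_2,km_2+m_2]$. The latter is at least its mean over $[\ell-m,\ell+m]$, because $\ell-m=(K-1)m\ge km_2$ and $2m\ge m_2$. Hence
$$\partial_1G(\ell,m)/m\le\partial_1G(km_2,m_2)/m_2,$$
and (2.4) follows.

*Case 2: $m_2>m_1$ and $k\le1$.* Put $s=m/m_2\le1$, $\epsilon=(1-s)/K\in[0,1]$ and $U=\ell+m$. Then (2.4) reads
$$(1+\epsilon)g(U)\le(1-\epsilon)g(\ell-m)+g((1+k)m_2)+g((1-k)m_2).$$
For $r\ge0$ we have $g(r)\ge\min\{r,U\}\,g(U)/U$. Also
$$(1+\epsilon)U-(1-\epsilon)(\ell-m)=2s(2-s)m_2,\qquad U=(K+1)sm_2.$$
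It is therefore enough to check that
$$2s(2-s)\le\min\{2,\ 2(K+1)s,\ (K+1)s+1-k\}.$$
The first two bounds are clear. Since $K\ge1+k$ and $Ks\ge k$, the third entry is at least $\max\{3s,1+s\}$. Finally, $2s(2-s)\le3s$ for $s\ge\frac12$, and $2s(2-s)\le1+s$ for $s\le\frac12$. $\square$

## 3. Main Results

We state the assumptions and the algorithm, prove convergence, and then show that restrictions on the inertia and on the curvature are needed.

**Assumption 3.1.** The space $\mathcal X$ has curvature in $[-b^2,-a^2]$, and $\mathcal D\subset\mathcal X$ is nonempty, closed and convex.

(c1) $\mathcal L(x,x)=0$ on $\mathcal X$, and $\mathcal L$ is pseudomonotone on $\mathcal D$: $\mathcal L(x,y)\ge0$ implies $\mathcal L(y,x)\le0$. For some $C>0$ and all $x,y,z\in\mathcal X$,
$$\mathcal L(x,z)-\mathcal L(x,y)-\mathcal L(y,z)\le C\big(d^2(x,y)+d^2(y,z)\big).$$

(c2) Each $\mathcal L(x,\cdot)$ is convex and lower semicontinuous. For $y\in\mathcal D$, the function $\mathcal L(\cdot,y)$ is upper semicontinuous along Δ-convergent sequences in $\mathcal D$.

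(c3) $\mathcal T$ is quasi-nonexpansive: $d(\mathcal Tx,p)\le d(x,p)$ for $x\in\mathcal X$ and $p\in F(\mathcal T)$. It is also demiclosed: if $x_n$ Δ-converges to $x$ and $d(x_n,\mathcal Tx_n)\to0$, then $x\in F(\mathcal T)$.

(c4) $\Gamma\ne\emptyset$.

(c5) $\mu\in(0,1)$, $\inf_n\tau_n>0$, and $\tau=\sup_n\tau_n<1$.

Four of these requirements are not listed in [1] but are used in its proofs. They are the Lipschitz-type inequality at points outside $\mathcal D$, upper semicontinuity, demiclosedness, and the lower bound on $\tau_n$.

**Algorithm 3.1.** Choose $u_0,u_1\in\mathcal X$, $\delta_1>0$ and $\theta\ge0$. For $n\ge1$:

**STEP 1.** Put $t_n=u_n$ if $n$ is even, and $t_n=u_{n-1}\#_{1+\theta}u_n$ if $n$ is odd.

**STEP 2.** Compute
$$v_n=\arg\min_{y\in\mathcal D}\{\delta_n\mathcal L(t_n,y)+\tfrac12d^2(t_n,y)\}.$$
Choose a closed convex set $\mathcal X_n\supset\mathcal D$ on which $v_n$ still minimizes this function. Compute
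$$z_n=\arg\min_{y\in\mathcal X_n}\{\delta_n\mathcal L(v_n,y)+\tfrac12d^2(t_n,y)\},\qquad u_{n+1}=z_n\#_{\tau_n}\mathcal Tz_n.$$

**STEP 3.** Let $M_n=\mathcal L(t_n,z_n)-\mathcal L(t_n,v_n)-\mathcal L(v_n,z_n)$ and $Q_n=d^2(t_n,v_n)+d^2(v_n,z_n)$. Put
$$\delta_{n+1}=\begin{cases}\min\{\delta_n,\ \mu Q_n/(2M_n)\},&M_n>0,\\ \delta_n,&\text{otherwise.}\end{cases}$$

**Remark 3.1.** In Hilbert space or real hyperbolic space, let $\mathcal U_n\in\partial_2\mathcal L(t_n,v_n)$ be a subgradient from the optimality condition for $v_n$. Then $\xi_n=\exp_{v_n}^{-1}t_n-\delta_n\mathcal U_n$ is normal to $\mathcal D$, and the half-space
$$\{y:\langle\xi_n,\exp_{v_n}^{-1}y\rangle\le0\}$$
is an admissible $\mathcal X_n$. In Hilbert space this choice gives exactly (1.3). In variable curvature such half-spaces need not be convex [15], but $\mathcal X_n=\mathcal D$ is always admissible.

Assumption 3.1 is in force in the next three lemmas. Put $\mu_n=\mu\delta_n/\delta_{n+1}$.

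**Lemma 3.1.** *The sequence $\{\delta_n\}$ is nonincreasing and bounded below by $\min\{\delta_1,\mu/(2C)\}$. Moreover, $\mu_n\to\mu$ and $2\delta_nM_n\le\mu_nQ_n$.*

*Proof.* By (c1), $M_n\le CQ_n$, which gives the lower bound. Thus $\delta_n$ has a positive limit and $\mu_n\to\mu$. The last claim follows from $2\delta_{n+1}M_n\le\mu Q_n$. $\square$

The following lemma gives the descent of one extragradient step in both its flat and its hyperbolic form.

**Lemma 3.2.** *Suppose that $\mu_n\le\bar\mu<1$. For $y\in\mathcal D$,*
$$2\delta_n\mathcal L(v_n,y)\ge d^2(z_n,y)-d^2(t_n,y)+(1-\bar\mu)Q_n. \tag{3.1}$$
*For $p\in\Gamma$, with $V_a=\varphi_a(d(\cdot,p))$ and $\ell=d(t_n,z_n)$,*
$$V_a(t_n)-V_a(z_n)\ge G_a\big(\ell,\ \ell/\kappa(\bar\mu)\big). \tag{3.2}$$

*Proof.* We omit the index $n$ and write $\kappa=\kappa(\bar\mu)$. Since $v$ is a minimizer over $\mathcal X_n$, Lemma 2.1(1) gives
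$$2\delta\big(\mathcal L(t,z)-\mathcal L(t,v)\big)\ge Q-\ell^2.$$
Together with Lemma 3.1, this yields
$$-2\delta\mathcal L(v,z)\le\ell^2-(1-\bar\mu)Q. \tag{3.3}$$
Lemma 2.1(1), applied to $z$, gives
$$2\delta\big(\mathcal L(v,y)-\mathcal L(v,z)\big)\ge\ell^2+d^2(z,y)-d^2(t,y).$$
Combining this with (3.3) proves (3.1).

Taking $y=v$ in (3.1) shows that $d(v,z)\le\sigma d(t,v)$, where $\sigma=\sqrt{\bar\mu/(2-\bar\mu)}<1$. Consequently,
$$\ell^2\le\big(d(t,v)+d(v,z)\big)^2\le\frac{(1+\sigma)^2}{1+\sigma^2}\,Q=\kappa(1-\bar\mu)Q. \tag{3.4}$$
Pseudomonotonicity gives $\mathcal L(v,p)\le0$. For $a=0$, (3.2) now follows from (3.1) and (3.4).

Let $a>0$, and put $D=d(z,p)$ and $h=\frac12(1-1/\kappa)\ell\ge0$. If $\ell=0$, there is nothing to prove. If $D=0$, the left side of (3.2) is $\varphi_a(\ell)\ge G_a(\ell,\ell/\kappa)$. So assume $\ell,D>0$. By (3.3) and (3.4),
$$\delta\big(\mathcal L(v,p)-\mathcal L(v,z)\big)\le\ell h.$$

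Let $y_r\in[z,p]\subset\mathcal X_n$ be at distance $r$ from $z$. Minimality of $z$ and convexity of $\mathcal L(v,\cdot)$ give
$$\tfrac12d^2(t,y_r)-\tfrac12\ell^2\ge-r\ell h/D.$$
Let $-\nu$ be the right derivative at $0$ of the convex, $1$-Lipschitz function $r\mapsto d(t,y_r)$. Then $\nu\le1$ and $\nu D\le h$. By concavity of $\tanh$ on $[0,\infty)$, it follows that $\nu\tanh(aD)\le\tanh(ah)$.

The inequality $E_a\ge0$, for the segment $[z,p]$ and the point $t$, reads
$$\sinh(aD)\cosh(a\,d(t,y_r))\le\sinh(a(D-r))\cosh(a\ell)+\sinh(ar)\cosh(a\,d(t,p)).$$
It is an equality at $r=0$. Comparing right derivatives there gives
$$\frac{\cosh(a\,d(t,p))}{\cosh(aD)}\ge\cosh(a\ell)-\nu\tanh(aD)\sinh(a\ell)\ge\frac{\cosh(a(\ell-h))}{\cosh(ah)}.$$
Taking logarithms proves (3.2). $\square$

We next show that the extrapolation retains a fixed fraction of the descent. This yields boundedness.

**Lemma 3.3.** *Let $p\in\Gamma$, $\mu_n\le\bar\mu<1$ and $\rho=\theta^*(\bar\mu,\tau)$. Let $\omega$ be given by (2.2) with $x=t_n$. If $\beta=\theta/(\omega\rho)<1$, then*
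$$d^2(t_{n+1},p)\le d^2(t_n,p)-(1-\beta)\big[(1-\bar\mu)Q_n+\tau_n(1-\tau_n)d^2(z_n,\mathcal Tz_n)\big]. \tag{3.5}$$

*Proof.* Put $e_n=d(z_n,\mathcal Tz_n)$. From (3.1), quasi-nonexpansiveness and $E_0\ge0$,
$$d^2(u_{n+1},p)\le d^2(t_n,p)-(1-\bar\mu)Q_n-\tau_n(1-\tau_n)e_n^2. \tag{3.6}$$
If $n$ is odd, then $t_{n+1}=u_{n+1}$ and (3.5) follows.

Let $n$ be even, so that $t_{n+1}=t_n\#_{1+\theta}u_{n+1}$. Lemma 2.2(1) gives
$$V_a(z_n)-V_a(u_{n+1})\ge G_a\big(\tau_ne_n,(1-\tau_n)e_n\big).$$
Add this to (3.2), and apply Lemma 2.3 with
$$\kappa_1=\kappa(\bar\mu),\quad m_1=d(t_n,z_n)/\kappa_1,\quad \kappa_2=\frac{\tau_n}{1-\tau_n},\quad m_2=(1-\tau_n)e_n.$$
Here $\kappa_1+\kappa_2\le1/\rho$, and $\ell:=d(t_n,u_{n+1})\le\kappa_1m_1+\kappa_2m_2$. By monotonicity of $G_a$,
$$V_a(t_n)-V_a(u_{n+1})\ge G_a(\ell,\rho\ell).$$
By Lemma 2.2(2), the point $w=t_n\#_{1+\omega\rho}u_{n+1}$ satisfies $d(w,p)\le d(t_n,p)$. Since $t_{n+1}=u_{n+1}\#_\beta w$, convexity of $d^2(\cdot,p)$ gives
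$$d^2(t_{n+1},p)\le(1-\beta)d^2(u_{n+1},p)+\beta d^2(t_n,p).$$
Substituting (3.6) proves (3.5). $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $\theta^*=\theta^*(\mu,\tau)$, and suppose that one of the following conditions is satisfied.*

1. *$a=b\ge0$ and $0\le\theta<\theta^*$.*
2. *$0<a<b$ and $0\le\theta<(a/b)\,\theta^*$.*
3. *$0=a<b$, $\delta_1\le\mu/(2C)$, $d(t_1,p_0)\le R$ for some $p_0\in\Gamma$ and $R>0$, and $0\le\theta<\dfrac{\tanh(2bR)}{2bR}\,\theta^*$.*

*Then the sequences $\{u_n\}$, $\{t_n\}$, $\{v_n\}$ and $\{z_n\}$ of Algorithm 3.1 Δ-converge to the same point of $\Gamma$, and*
$$\sum_n\big[d^2(t_n,v_n)+d^2(v_n,z_n)+d^2(z_n,\mathcal Tz_n)\big]<\infty. \tag{3.7}$$

*Proof.* In cases (1) and (2), choose $\bar\mu\in(\mu,1)$ with $\theta<\omega\,\theta^*(\bar\mu,\tau)$. By Lemma 3.1, $\mu_n\le\bar\mu$ for all large $n$. Thus (3.5) holds for all large $n$ and all $p$ in $\Gamma_0:=\Gamma$.

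In case (3), the step size is constant, and we take $\bar\mu=\mu$. Use Lemma 3.3 with $2R$ in place of $R$ in (2.2). Induction with $p=p_0$ shows that every $t_n$ lies in the closed ball $B$ of centre $p_0$ and radius $R$. Hence (3.5) holds for all $n$ and all $p$ in $\Gamma_0:=\Gamma\cap B$.

In every case $\{t_n\}$ is bounded, and $d(t_n,p)$ converges for each $p\in\Gamma_0$. Summing (3.5) and using (c5) gives (3.7). In particular, $d(t_n,u_{n+1})\to0$ and $d(t_{n+1},u_{n+1})\le\theta d(t_n,u_{n+1})\to0$. So the mutual distances between $u_n,t_n,v_n,z_n$ tend to zero, and these sequences have the same Δ-limits along subsequences.

Let $t_{n_k}$ Δ-converge to $q$. Then $q\in\mathcal D$ because $v_{n_k}\in\mathcal D$, and $q\in F(\mathcal T)$ by (c3). For $y\in\mathcal D$, (3.1) and $\inf_n\delta_n>0$ give $\liminf_n\mathcal L(v_n,y)\ge0$. By (c2), $\mathcal L(q,y)\ge0$. Thus $q\in\Gamma$, and in case (3) also $q\in B$. Every Δ-cluster point therefore lies in $\Gamma_0$, and Lemma 2.1(3) completes the proof. $\square$

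**Remark 3.2.** Case (1) with $a=b=0$ contains the theorem of [1], read with the hypotheses that its proof uses. Indeed, (1.4) implies
$$\frac1{(1+\tau)\theta}\ge\frac2{1-\Phi}>\kappa(\mu),\qquad \frac\tau{(1+\tau)\theta}\ge\frac\tau{1-\tau}.$$
Adding these inequalities gives $\theta<\theta^*$. As $\mu,\tau\to0$ we have $\theta^*\to1$, whereas (1.4) always forces $\theta<\frac12$.

The next theorem shows that the constant in case (1) is optimal.

**Theorem 3.2.** *Let $\mathcal X$ be the Euclidean plane or a hyperbolic plane. Let $\mu,\tau\in(0,1)$, $\tau_n\equiv\tau$, $\delta_1>0$ and $\theta>\theta^*(\mu,\tau)$. There are data satisfying Assumption 3.1, and starting points, for which no subsequence of $\{u_n\}$ converges to a point of $\Gamma$. This holds for every admissible choice of $\mathcal X_n$.*

*Proof.* By scaling $\mathcal L$, assume $\delta_1=1$. Put $\sigma=\sqrt{\mu/(2-\mu)}$, so that $\kappa(\mu)=(1+\sigma)/(1-\sigma)$.

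*The Euclidean plane.* Identify $\mathcal X$ with $\mathbb C$, and let $\mathcal D=\{|x|\le2\}$. Take
$$\mathcal L(x,y)=\chi(|x|)\langle ix,y\rangle,$$
where $\chi\ge0$ is Lipschitz, positive on $[0,2]$, and zero on $[3,\infty)$. Then (c1) and (c2) hold, and $0\in EP(\mathcal L,\mathcal D)$.

Choose $s\in(1,1+\sigma)$ such that $K=\frac s{2-s}+\frac\tau{1-\tau}>1/\theta$. Consider
$$P(k)=(1+\theta)\big[\theta(s+\tau k)^2-s(2-s)-\tau(1-\tau)k^2\big].$$
At $k=(2-s)/(1-\tau)$, the bracket equals $(2-s)^2K(\theta K-1)>0$. Since $P$ is a nonconstant polynomial, we can fix $k>0$ with $P(k)>0$ and $P(k)\ne1$.

For small $\varepsilon>0$ put
$$t=1,\quad v=1-i\varepsilon,\quad z=1-is\varepsilon v,\quad u=(1-\tau+\tau e^{-ik\varepsilon})z,\quad t'=u+\theta(u-t).$$
Using $|t'|^2=(1+\theta)|u|^2-\theta+\theta(1+\theta)|u-t|^2$, we find
$$|v|^2=1+\varepsilon^2,\qquad |z|^2=1-s(2-s)\varepsilon^2+O(\varepsilon^4),\qquad |t'|^2=1+P(k)\varepsilon^2+O(\varepsilon^3).$$
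Fix $\varepsilon$ so small that:

- the five points are nonzero and interior to $\mathcal D$;
- the radii $1,|v|,|t'|$ are distinct;
- $|z|<1<|t'|<1/(1-\tau)$, $\;e^{-ik\varepsilon}\ne1$, and $|z-v|<\sigma|t-v|$.

Let $\chi$ equal $\varepsilon$, $s\varepsilon$ and $\eta$ on disjoint neighbourhoods of $1$, $|v|$ and $|t'|$, respectively. The two subproblems started at $t$ return $v$ and $z$. For sufficiently small $\eta\in(0,\sigma)$, those started at $t'$ return the interior points
$$v'=(1-i\eta)t',\qquad z'=(1-\eta^2-i\eta)t',$$
with $1<|z'|<1/(1-\tau)$. Interior minimizers are global minimizers, so the choice of $\mathcal X_n$ is irrelevant.

In both steps $M_n=|z_n-v_n|^2$ and $|z_n-v_n|<\sigma|t_n-v_n|$. Hence $2M_n<\mu Q_n$, and the step size stays equal to $1$.

Choose $\lambda\in(0,1)$ with $|z'\#_\tau(\lambda z')|=1$. Define $\mathcal Tx=w(|x|)x$, where $w=e^{-ik\varepsilon}$ on $[0,1]$, $w=\lambda$ on $[|z'|,\infty)$, and $w$ is affine in between. This mapping is continuous, $|\mathcal Tx|\le|x|$, and $F(\mathcal T)=\{0\}$. So (c3) holds and $\Gamma=\{0\}$.

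Start from $u_0=t$ and $u_1=u$. Then $|u_2|=1$, and rotational invariance gives $|u_{2n}|=1$ and $|u_{2n+1}|=|u|>0$ for all $n$.

*The hyperbolic plane.* Scaling $d$ by a constant and $\mathcal L$ by its square leaves the iterates unchanged. It therefore suffices to treat curvature $-c^2$ for one small $c>0$. Realize this plane on $\mathbb C$ by
$$\cosh(c\,d(x,y))=x^\circ y^\circ-c^2\langle x,y\rangle,\qquad x^\circ=\sqrt{1+c^2|x|^2}.$$
Keep $\mathcal D$ and $\chi$, and let $c\le1/36$. Set $\mathcal L(x,y)=0$ for $|x|>3$, and otherwise
$$\mathcal L(x,y)=\chi(|x|)\,c^{-3/2}\log\frac{y^\circ+c^{3/2}\langle ix,y\rangle}{x^\circ}.$$

We check (c1) and (c2). Since $\sqrt c\,|x|\le\frac12$, the numerator is a positive multiple of $\cosh(c\,d(y,q_x))$ for some point $q_x$. Hence $\mathcal L(x,\cdot)$ is convex. On $\mathcal D$, $\mathcal L(x,y)$ has the sign of the antisymmetric function $y^\circ-x^\circ+c^{3/2}\langle ix,y\rangle$. Hence $\mathcal L$ is pseudomonotone and $0\in EP(\mathcal L,\mathcal D)$. The logarithm of the numerator equals
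$$\log y^\circ+\log\big(1+\sqrt c\,\langle ix,cy/y^\circ\rangle\big).$$
Both $\log y^\circ$ and $cy/y^\circ$ are Lipschitz for $d$, and $|cy/y^\circ|<1$. Thus $\nabla_y\mathcal L(x,y)$ is Lipschitz in $x$, uniformly in $y$. Integrating along $[y,z]$ gives the inequality in (c1).

As $c\to0$, the metric, its geodesics and $\mathcal L$ converge to their Euclidean counterparts, uniformly on compact sets. Keep $t=1$, and compute $v,z,u,t',v',z'$ by the curved algorithm, with $\mathcal Tz=e^{-ik\varepsilon}z$. These points converge to the Euclidean ones, because the limiting subproblems have unique minimizers.

For small $c$, therefore, the points remain interior, $2M_n<\mu Q_n$ in both steps, and $|z|<1<|z'|$ with $|z'\#_\tau0|<1$. Choose $\lambda$ by the intermediate value theorem and define $\mathcal T$ as before. Rotational invariance again gives the conclusion. $\square$

Finally, we show that the factor $a/b$ in case (2) cannot be replaced by a positive constant, and that the bound in case (3) must depend on $R$.

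**Theorem 3.3.** *Let $\theta>0$, $\mu,\tau\in(0,1)$, $\tau_n\equiv\tau$ and $\delta_1>0$. Let $\mathcal X$ be either*

1. *a Hadamard manifold with curvature bounded below that contains a totally geodesic copy of $\mathbb H^2\times\mathbb R$; or*
2. *a suitable three-dimensional Hadamard manifold with curvature in $[-1,-a^2]$, where $a>0$ depends on $\theta$ and $\tau$.*

*There are data satisfying Assumption 3.1, with $\mathcal L=0$ and $\mathcal T$ continuous, for which Algorithm 3.1 has a periodic orbit disjoint from $\Gamma$.*

*Proof.* When $\mathcal L=0$, the step size is constant and $z_n=v_n=P_{\mathcal D}t_n$, where $P_{\mathcal D}$ is the metric projection.

(1) Rescale so that $\mathbb H^2$ has curvature $-1$. Let $S$ be large and $R=S^2$. Take a unit-speed line $\gamma$ in $\mathbb H^2$ and a point $o$ at distance $R$ from it, with foot $\gamma(0)$. The function $r(s)=d(\gamma(s),o)$ satisfies $\cosh r(s)=\cosh R\cosh s$, so $r(s)=R+|s|+O(1)$. Put $p=(o,0)$ and define
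$$H(\xi,h)=d(\xi,o)+R^{-1}d(\xi,\gamma(\mathbb R))-h-1,\qquad \mathcal D=\{H\le0\}\subset\mathbb H^2\times\mathbb R.$$
The function $H$ is convex, and $p\in\mathcal D$.

On the flat plane $\Pi=\gamma(\mathbb R)\times\mathbb R$ use the affine coordinates $[x,y]=(\gamma(Sx),R+Sy)$. As $S\to\infty$, uniformly for bounded $x,y$,
$$\frac{H([x,y])}S\to|x|-y,\qquad \frac{d^2([x,y],p)-2R^2}{2RS}\to N[x,y]:=|x|+y. \tag{3.8}$$
Reflection in the geodesic through $o$ and $\gamma(0)$ fixes $p$, preserves $H$, and sends $[x,y]$ to $[-x,y]$. We denote it by a bar.

Let $L=2/\min\{1,\theta\}$. Choose $z=[1,y_S]$ with $H(z)=0$, so that $y_S\to1$, and put $t=z+L\,[r'(S),-1]$. We have $\tanh S\le r'(S)\le1$. Thus the component of $\nabla d(\cdot,o)$ normal to $\gamma$ at $\gamma(S)$ has length at most $1/\cosh S\le1/R$. A subgradient of $R^{-1}d(\cdot,\gamma(\mathbb R))$ cancels this component. So $\exp_z^{-1}t$ is a positive multiple of a subgradient of $H$ at $z$, and $P_{\mathcal D}t=z$.

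Define points of $\Pi$ by
$$q=z-\Big[0,\frac1{\tau(1+\theta)}\Big],\qquad u=z\#_\tau q,\qquad t'=t\#_{1+\theta}u,\qquad q'=t'\#_{1/\tau}\bar t.$$
As $S\to\infty$,
$$t'\to[1-\theta L,\ \theta L],\qquad \bar t-t'\to[(\theta-1)L-2,\ 1-(1+\theta)L].$$
Since $\theta L\ge2$, the first limit satisfies $|x|-y=-1$. The value of $N$ at the second limit is at most $3-2L\min\{1,\theta\}=-1$. As $N$ is sublinear, (3.8) shows that, for large $S$,
$$H(t')<0,\qquad d(q,p)<d(z,p),\qquad d(q',p)<d(t',p), \tag{3.9}$$
and that $z,t',\bar z,\bar t'$ are distinct. Fix such an $S$.

Call these four points $x_1,\dots,x_4$, and call $q,q',\bar q,\bar q'$ respectively $y_1,\dots,y_4$. Choose $\epsilon>0$ so that the closed balls $B(x_j,\epsilon)$ are disjoint and $d(y_j,p)<d(x_j,p)-\epsilon$. Define
$$\mathcal Tx=p\,\#_{1-d(x,x_j)/\epsilon}\,y_j\quad\text{on }B(x_j,\epsilon),\qquad \mathcal Tx=p\quad\text{elsewhere}.$$
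Then $\mathcal T$ is continuous, $\mathcal Tx_j=y_j$, and $d(\mathcal Tx,p)<d(x,p)$ for $x\ne p$. Hence (c3) holds and $\Gamma=\{p\}$. Starting from $u_0=t$ and $u_1=u$, the algorithm produces $t,u,\bar t,\bar u,t,u,\dots$

(2) Keep the example of (1) in $\mathbb H^2\times\mathbb R$. For $0<a<1$, the complete metric
$$dh^2+\cosh^2(ah)\,ds^2_{\mathbb H^2}$$
has sectional curvature in $[-1,-a^2]$. It admits the same reflection, and it converges smoothly on compact sets to the product metric as $a\to0$.

First replace $H$ by $H_\eta=H+\eta d^2(\cdot,p)$, with $d$ the product distance, and $\mathcal D$ by the compact set $\mathcal D_\eta=\{H_\eta\le0\}$. Keep $t$ and $q$, put $z=P_{\mathcal D_\eta}t$, and define $u,t',q'$ by the same geodesic formulas. As $\eta\downarrow0$, the sets $\mathcal D_\eta$ increase to a dense subset of $\mathcal D$, so these points converge to the earlier ones. Fix $\eta$ so small that (3.9) holds with $H_\eta$ and the four points remain distinct.

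For the product metric, $H_\eta$ is strongly convex and locally Lipschitz. On a fixed compact set, unit-speed geodesics of the new metric have acceleration $O(a^2)$ in the product metric. For small $a$, the function $H_\eta$ is therefore convex along all new geodesics joining points of $\mathcal D_\eta$. Thus $\mathcal D_\eta$ is convex in the new metric.

Recompute $z,u,t',q'$ in that metric. They depend continuously on $a$, so (3.9) and distinctness persist for small $a$. The construction of $\mathcal T$ and of the periodic orbit now applies unchanged. $\square$

**Corollary 3.1.** *Let $\mathcal X$ be a finite-dimensional, simply connected Riemannian symmetric space of nonpositive curvature. Fix $\mu,\tau\in(0,1)$ and $\tau_n\equiv\tau$. There exists $\theta>0$ for which Algorithm 3.1 converges to a point of $\Gamma$, for all data satisfying Assumption 3.1 and all starting points, if and only if $\mathcal X$ is Euclidean or has rank one.*

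*Proof.* After scaling, a nonflat space of rank one has curvature in $[-4,-1]$ [8]. Theorem 3.1 therefore covers it for $\theta<\theta^*/2$, and it covers Euclidean spaces for $\theta<\theta^*$.

Suppose that $\mathcal X$ is nonflat and has rank at least two. A restricted root determines a totally geodesic hyperbolic plane. A nonzero direction in a maximal flat that is annihilated by this root commutes with the plane's $\mathfrak{sl}_2$-subalgebra [8]. Together they generate a totally geodesic $\mathbb H^2\times\mathbb R$, and Theorem 3.3(1) applies. $\square$

In particular, no positive inertia works for all problems on positive definite matrices of order at least two with the affine-invariant metric.

## 4. Conclusion

Under Assumption 3.1, the method of [1] converges with constant inertia in spaces of pinched negative curvature, with no bound on the initial distance and no summability condition on the inertial terms. In constant curvature the admissible range is $0\le\theta<\theta^*$, whatever the curvature, and this threshold is optimal already in dimension two. In nonflat symmetric spaces of higher rank, no positive inertia works for all problems, although Theorem 3.1(3) gives a range that depends on the initial distance. We have not decided the endpoint $\theta=\theta^*$, nor the best dependence on $a/b$ when $a<b$.
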